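# Learning conditional lexicographic orderings of any size from noisy comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lexicographic preferences with conditional attribute importance and conditional local preferences have VC dimension $2^n-1$ over $n$ binary attributes, and fitting them to inconsistent examples is NP-hard. We show that they can nevertheless be learnt in polynomial time from noisy comparisons, provided that the two alternatives in an example are drawn independently from one distribution. This distribution is arbitrary and unknown, the target may have exponential size, and the errors may depend on the pair compared. We only require a majority of correct answers between any two large subcubes of which one is preferred to the other. The output is itself a lexicographic model, and the number of examples depends optimally on the accuracy and the noise level. We also determine the sample complexity under bounded noise up to a logarithmic factor. It is nearly linear in $n$, whereas the exponent of $n$ for learners that make polynomially many statistical queries is exactly 2.

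## 1 Introduction

A system that recommends multiattribute products often has to infer a user's preferences from pairwise comparisons, some of which are mistaken. Booth *et al.* (2009, 2010) introduced *LP-structures* for such domains. These are lexicographic models in which the next attribute to be examined, and its preferred value, can depend on the more important attributes. They proved that a greedy algorithm finds a structure consistent with error-free examples. They also found two obstacles: the class has VC dimension $2^n-1$, and minimising the number of violated examples is NP-hard. They left open how efficiently these models can be learnt in practice.

Two lines of research bear on this question. The first concerns lexicographic models themselves. Schmitt & Martignon (2006) studied the unconditional case. For conditional models, Bräuning & Hüllermeier (2016) gave an experimentally validated learner, and Liu & Truszczynski (2015) classified the complexity of fitting a given set of examples. Fargier *et al.* (2022) learn from chosen alternatives instead of comparisons, with sample bounds that grow with the number of leaves.

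The second concerns learning with noise. The closest earlier result is due to Kalai (2007), who learns real-valued decision trees with monotone leaf values from a number of examples independent of their size. His result applies to the probability that an alternative beats a random opponent, whenever this probability is monotone in the user's order. That is the case when answers are exact, or are flipped at a constant rate. Livni & Mansour (2019) showed more generally that a class of binary relations can generalise under product distributions despite a large VC dimension.

Error rates that vary between examples are harder to handle. For halfspaces with rates bounded by $\eta<1/2$, known as Massart noise, Diakonikolas *et al.* (2019) reach prediction error close to $\eta$, which does not imply being close to the target. Chen *et al.* (2020), building on Feldman (2011), proved that approaching the optimal error takes superpolynomially many statistical queries. Ge *et al.* (2024) learn linear utilities from noisy comparisons under regularity assumptions on the distribution.

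Varying error rates can be very misleading. Suppose that a tenant ranks flats first by whether they are central and then by whether they have a balcony, so that $11\succ10\succ01\succ00$. The four kinds are equally common. She never errs when two flats differ only in the balcony, and she is right 55% of the time otherwise. The balcony then predicts 75% of the answers on pairs that it separates, and the location only 55%. Moreover, $01$ wins more often than $10$. Thus both the most predictive attribute and the win rates give the wrong order. The truth shows in the comparison of $10$ with $01$, where the two attributes conflict. Our algorithm is built on such conflicts.

Section 2 defines the model. Section 3 shows that $\tilde\Theta(n/(\varepsilon^2\gamma^2))$ examples are necessary and sufficient for error $\varepsilon$, when each answer is right with probability at least $(1+\gamma)/2$. Section 4 contains the main result: a polynomial-time algorithm that uses $\mathrm{poly}(n)/(\varepsilon^2\gamma^2)$ examples and needs a much weaker assumption on the noise. To our knowledge, no polynomial-time guarantee was previously known for conditional lexicographic models even under Massart noise. Section 5 shows that a polynomial loss in $n$ is unavoidable for statistical query learners, and determines that loss.

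## 2 Lexicographic preference relations and noisy examples

### 2.1 LP-structures

There are $n$ binary attributes; larger domains are treated in Section 4.5. An *outcome* is an element of $\{0,1\}^n$. A *literal* assigns a value to one attribute, and we identify it with the set of outcomes satisfying it. A *subcube* is obtained by fixing some attributes, so there are $3^n$ subcubes. The other attributes, and their literals, are *free* in the subcube.

**Definition 1.** An *LP-structure* $\sigma$ is a binary tree whose internal nodes are labelled with literals, with no attribute repeated on a branch. The root has domain $\{0,1\}^n$. A node with domain $U$ and label $\ell$ has children with domains $U\cap\ell$ and $U\setminus\ell$. We write $\alpha>_\sigma\beta$ if $\alpha\in U\cap\ell$ and $\beta\in U\setminus\ell$ at some node. Outcomes in the same leaf are *tied*. The structure is *complete* if no two distinct outcomes are tied.

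These are the CP&I structures of Booth *et al.* (2009), the most general of their six classes. The other five are obtained by making importance unconditional (UI), or local preferences unconditional (UP) or fixed in advance (FP). For instance, FP-UI consists of the classical lexicographic orders with known preferred values.

Fix a target structure. We denote its order by $\succ$, and write $\alpha\succeq\beta$ if $\alpha\succ\beta$ or the two are tied. For sets, $A\succ B$ means that every member of $A$ is preferred to every member of $B$.

**Lemma 1.**

*(a) If a subcube $U$ contains two outcomes that are not tied, then it has a free literal $\ell$ with $U\cap\ell\succ U\setminus\ell$. We call such a literal dominant in $U$.*

*(b) For every outcome $\zeta$, the outcomes can be partitioned into at most $n+1$ subcubes $Q_1\succ Q_2\succ\cdots$, one of which is the leaf containing $\zeta$.*

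*Proof.* For (a), descend from the root as long as the attribute examined is fixed in $U$, following its value. The descent cannot end in a leaf, and the label at which it stops is dominant. For (b), take the leaf of $\zeta$ and the domains of the siblings of the nodes on its branch. ∎

### 2.2 The learning setting

Let $D$ be any distribution on outcomes. An *example* is a triple $(\alpha,\beta,y)$, where $\alpha$ and $\beta$ are independent draws from $D$. The answer $y$ is $1$ if the user chooses $\alpha$ and $-1$ otherwise. Examples are independent and identically distributed. Put
$$b(\alpha,\beta)=\mathbb E[y\mid\alpha,\beta].$$
We assume that $b(\alpha,\beta)=-b(\beta,\alpha)$. The learner can enforce this by swapping the outcomes and negating the answer with probability $1/2$.

A hypothesis $h$ is an asymmetric relation $>_h$, and its error is
$$\operatorname{err}(h)=\Pr[\alpha\succ\beta\text{ and not }\alpha>_h\beta].$$
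For linear orders, this is half the probability of ordering a random pair differently from the target.

**Definition 2.** Let $0<\gamma\le1$. The answers have *margin* $\gamma$ if $b(\alpha,\beta)\ge\gamma$ whenever $\alpha\succ\beta$. They are *$(\rho,\gamma)$-reliable* if
$$\mathbb E[y\mid\alpha\in A,\ \beta\in B]\ge\gamma$$
for all subcubes $A\succ B$ with $D(A),D(B)\ge\rho$.

A margin $\gamma$ is Massart noise of rate $(1-\gamma)/2$, and it implies $(\rho,\gamma)$-reliability for every $\rho>0$. Reliability also permits pairs on which the user is always wrong. Neither condition restricts the answers on tied pairs.

Some restriction on the distribution of pairs is necessary. Without one, the VC dimension $2^n-1$ forces exponentially many examples even when there is no noise.

## 3 Sample complexity of LP-structures

We first ignore running time. The upper bound below uses the standard device of a tournament between hypotheses, and the lower bound uses Assouad's method.

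**Proposition 1.** *Suppose that the target is complete and the answers have margin $\gamma$. Then*
$$O\left(\frac{n\log(n+1)}{\varepsilon^2\gamma^2}+\frac{\log(1/\delta)}{\varepsilon\gamma^2}\right)$$
*examples suffice to find, with probability $1-\delta$, an LP-structure of error at most $\varepsilon$. If $2^{-n/2}\le\varepsilon\le1/128$ and $\delta<1/32$, then every learner needs $\Omega(n/(\varepsilon^2\gamma^2))$ examples, even if $D$ is known and attribute importance is known and unconditional.*

*Proof.* Let $\mathcal H$ be the set of structures with at most $n/\varepsilon$ internal nodes. Then $|\mathcal H|\le(2n+1)^{2n/\varepsilon+1}$. Obtain $\sigma_0$ from the target by turning every node whose domain has probability at most $\varepsilon$ into a leaf. Fewer than $1/\varepsilon$ internal nodes remain at each depth, so $\sigma_0\in\mathcal H$. The structure $\sigma_0$ never contradicts the target, and it ties two distinct random outcomes with probability at most $\varepsilon$.

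Given $m$ examples, return any $\sigma\in\mathcal H$ with the following properties.

1. At most $2\varepsilon m$ examples have distinct outcomes that are tied in $\sigma$.
2. Whenever $\sigma$ and some $\sigma'\in\mathcal H$ order at least $\varepsilon m$ examples in opposite ways, a strict majority of those answers agree with $\sigma$.

Take $m$ to be a large constant times $\ln(|\mathcal H|/\delta)/(\varepsilon\gamma^2)$. Conditionally on the pairs drawn, Hoeffding's inequality shows that $\sigma_0$ fails the second test against a given $\sigma'$ with probability at most $e^{-\varepsilon m\gamma^2/2}$. Together with Chernoff and union bounds, this gives the following with probability $1-\delta$:

- $\sigma_0$ passes both tests;
- every $\sigma\in\mathcal H$ passing the first test ties distinct outcomes with probability at most $4\varepsilon$;
- every $\sigma\in\mathcal H$ opposing $\sigma_0$ on fewer than $\varepsilon m$ examples opposes it with probability at most $2\varepsilon$.

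Two structures that pass the second test oppose each other on fewer than $\varepsilon m$ examples. The output therefore has error at most $7\varepsilon$, and we rescale $\varepsilon$.

For the lower bound, choose $B=2^k$ with $1/(256\varepsilon)<B\le1/(128\varepsilon)$, and put $n'=n-k\ge n/2$. Under $D$, the first $k$ attributes are uniform. Independently, the other $n'$ form the zero vector with probability $1/2$, and a uniformly chosen unit vector otherwise.

Importance follows the order of the indices, and the first $k$ preferred values are fixed. For each assignment $u$ to these $k$ attributes and each later attribute $i$, choose the preferred value of $i$ given $u$ by an independent fair bit. Let $b(\alpha,\beta)=\gamma$ whenever $\alpha\succ\beta$.

Put $p=1/(n'B^2)$. The probability that a random pair is decided by the bit $(u,i)$ lies between $p/2$ and $p$. Flipping this bit gives two example distributions with Hellinger affinity at least $1-p\gamma^2$. If $m\le1/(2p\gamma^2)$, the two distributions of the whole sample have affinity at least $1/2$, and hence total variation distance at most $7/8$. So each pair decided by one of the random bits fails to be correctly ordered with probability at least $1/16$.

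These pairs, taken in their correct orientation, have total probability $W\ge Bn'p/4=1/(4B)$. Their contribution to the error is at most $W$ and has expectation at least $W/16$. It therefore exceeds $W/32\ge\varepsilon$ with probability at least $1/32$. Hence a successful learner needs $m>n'B^2/(2\gamma^2)$. ∎

## 4 Model identification from noisy examples

We now come to the main result. The target need not be complete.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$, and put*
$$t=\lceil3n+\ln(4/\delta)\rceil,\qquad \rho=\frac{\varepsilon}{400n^3t}.$$
*There is an algorithm with the following guarantee for every target LP-structure and every distribution $D$. If the answers are $(\rho,\gamma)$-reliable, then from*
$$O\left(\frac{n^6t^3}{\varepsilon^2\gamma^2}\right)$$
*examples it returns, with probability at least $1-\delta$, an LP-structure of error at most $\varepsilon$. Its running time is polynomial in $n$, $1/\varepsilon$, $1/\gamma$ and $\log(1/\delta)$.*

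By Proposition 1, the exponents of $\varepsilon$ and $\gamma$ cannot be improved in any bound that is polynomial in $n$.

The algorithm does not start by looking for the root of the target. It first shows how to find *one* correct comparison within any moderately large set of sampled outcomes. By Dilworth's theorem, this splits the sample into a few correctly sorted chains. It then merges the chains approximately, without introducing any false comparison. Only after that does it build a tree.

### 4.1 Votes between subcubes

Put
$$m=\left\lceil\frac{t}{\rho^2\gamma^2}\right\rceil,\qquad M=\left\lceil\frac{42n^3t^2}{\varepsilon}\right\rceil,\qquad w=n^2t,\qquad L=(2n+1)t.$$

Draw $m$ examples. For subcubes $A$ and $B$, let $V(A,B)$ be the sum of the answers on pairs in $A\times B$, minus their sum on pairs in $B\times A$. We say that $A$ *beats* $B$ if $V(A,B)>0$. Two subcubes cannot beat each other. Votes are computed only when they are needed.

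Draw $M$ further examples and keep only their first outcomes. We call these the *items*, and treat repeated outcomes as separate items. A set is *heavy* if it contains at least $t$ items. Let $\hat D$ be the empirical distribution of the items, and let $\widehat{\operatorname{err}}$ be the error measured under $\hat D\times\hat D$.

**Lemma 2.** *With probability at least $1-\delta$, both of the following hold.*

*(a) If $A\succ B$ are heavy subcubes, then $A$ beats $B$.*

*(b) Every LP-structure $\sigma$ satisfies $\operatorname{err}(\sigma)\le4\,\widehat{\operatorname{err}}(\sigma)+24nt/M$.*

*Proof.* We have $M\rho\le t/8$. A subcube of probability less than $\rho$ is therefore heavy with probability at most
$$\binom Mt\rho^t\le(e/8)^t\le e^{-t}.$$
Except with probability $3^ne^{-t}\le\delta/4$, all heavy subcubes have probability at least $\rho$.

Let $A\succ B$ both have probability at least $\rho$. One example contributes to $V(A,B)$ a variable $Z\in\{-1,0,1\}$ with $p=\Pr[Z\ne0]\ge2\rho^2$ and $\mathbb EZ\ge p\gamma$. Thus
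$$\inf_{\lambda>0}\mathbb Ee^{-\lambda Z}\le1-p+p\inf_{\lambda>0}(\cosh\lambda-\gamma\sinh\lambda)=1-p+p\sqrt{1-\gamma^2}\le1-\rho^2\gamma^2.$$
It follows that $\Pr[V(A,B)\le0]\le e^{-t}$. The union bound over pairs of subcubes costs $9^ne^{-t}\le\delta/4$. This gives (a).

For (b), we bound a relation through its rows and columns, an idea used by Livni & Mansour (2019). Let
$$E_\sigma=\{(\alpha,\beta):\alpha\succ\beta\text{ and not }\alpha>_\sigma\beta\}.$$
The row and the column of $E_\sigma$ indexed by $\alpha$ are determined by $\alpha$ and the labels on its branch in $\sigma$. So all rows and columns, over all $\sigma$, form a family of at most $2^{n+1}(2n+1)^n\le e^{3n^2}$ sets.

Put $\kappa=8nt/M$. If $D(F)\ge\kappa$, then $\Pr[\hat D(F)\le D(F)/2]\le e^{-nt}$ by Chernoff's bound. Except with probability $e^{3n^2-nt}\le\delta/4$, every set $F$ in the family therefore satisfies $D(F)\le2\hat D(F)+\kappa$. Applying this to rows and then to columns gives
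$$(D\times D)(E_\sigma)\le2(D\times\hat D)(E_\sigma)+\kappa\le4(\hat D\times\hat D)(E_\sigma)+3\kappa.\qquad∎$$

For the rest of the section we assume that (a) and (b) hold. The remaining arguments are deterministic.

### 4.2 Finding one correct comparison

**Definition 3.** A free literal $\ell$ of a subcube $U$ is a *candidate* if, for every free literal $\ell'$ such that $(U\cap\ell)\setminus\ell'$ and $(U\cap\ell')\setminus\ell$ are both heavy, the first of these subcubes beats the second.

Candidates have two properties.

- **(C1)** A dominant literal is a candidate, by Lemma 2(a).
- **(C2)** If $\ell$ and $\ell'$ are candidates, then one of $(U\cap\ell)\setminus\ell'$ and $(U\cap\ell')\setminus\ell$ has fewer than $t$ items. Otherwise each would beat the other.

The candidates are thus almost nested. We may not know which one is dominant, but an outcome satisfying all of them is at least as good as an outcome satisfying none.

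**Algorithm 1** FindPair

*Input:* a set $S$ of $w+1$ items.
*Output:* two items $\alpha,\beta$ of $S$ with $\alpha\succeq\beta$.

1. $U\leftarrow\{0,1\}^n$.
2. Repeat:
   - (a) Compute the candidates of $U$. If there are none, return any two items of $S$.
   - (b) If some $\alpha\in S$ satisfies all candidates and some $\beta\in S$ satisfies none, return $(\alpha,\beta)$.
   - (c) If no item of $S$ satisfies all candidates, choose a candidate $\ell$ minimising $|S\cap\ell|$ and set $U\leftarrow U\setminus\ell$. Otherwise, choose a candidate $\ell$ maximising $|S\cap\ell|$ and set $U\leftarrow U\cap\ell$.
   - (d) $S\leftarrow S\cap U$.

**Lemma 3.** *FindPair is correct and runs in polynomial time.*

*Proof.* Consider an iteration that reaches step (c) with $f$ free attributes. There are at most $2f$ candidates.

In the first case of (c), every other candidate $\ell'$ satisfies
$$|(S\cap\ell)\setminus\ell'|\le|(S\cap\ell')\setminus\ell|.$$
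By (C2), the left side is at most $t-1$. Every item of $S\cap\ell$ falsifies some other candidate, so at most $(2f-1)(t-1)$ items are removed. In the second case, $|(S\cap\ell')\setminus\ell|\le t-1$ for the same reason, and every item of $S\setminus\ell$ satisfies some other candidate. The same bound follows.

Each iteration fixes one attribute. The total number of items removed is therefore at most
$$\sum_{f=1}^n(2f-1)(t-1)=n^2(t-1)\le w-1.$$
So at least two items always remain. The algorithm stops at the latest when no attribute is free.

If all outcomes of the final $U$ are tied, any returned pair is correct. Otherwise $U$ has a dominant literal, which is a candidate by (C1). The algorithm then stops in step (b), and $\alpha\succ\beta$. ∎

A *chain* is a list of items $\alpha_1\succeq\alpha_2\succeq\cdots$. We use the theorem of Dilworth (1950): in a finite partial order, the largest size of an antichain equals the least number of chains in a partition. Both can be found in polynomial time by bipartite matching (Fulkerson, 1956).

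**Lemma 4.** *The items can be partitioned into at most $w$ chains in polynomial time.*

*Proof.* Maintain a directed graph on the items, initially empty, whose edges are the pairs returned by FindPair. Reachability in this graph is contained in $\succeq$. Make it a partial order by ordering each strongly connected component by index.

If this order has an antichain of $w+1$ items, call FindPair on it. This adds a new edge, so it happens at most $M^2$ times. When no such antichain remains, apply Dilworth's theorem. ∎

### 4.3 Merging chains

Cut each chain into consecutive *blocks* of $L$ items, setting aside fewer than $L$ items at its end. Cut each block into $2n+1$ consecutive *groups* of $t$ items. The *hull* of a group is the smallest subcube containing it. Every hull is heavy.

A block $I$ *defeats* a block $J$ if, for at least $n+1$ indices $k$, the hull of the $k$-th group of $I$ beats the hull of the $k$-th group of $J$. Two blocks cannot defeat each other.

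**Lemma 5.** *If $I\succ J$, then $I$ defeats $J$.*

*Proof.* Apply Lemma 1(b) to the last item $\zeta$ of $I$. The items of $I$ lie in the piece containing $\zeta$ or in earlier pieces, and those of $J$ lie in later pieces.

The list formed by $I$ followed by $J$ is non-increasing, so it changes piece at most $n$ times. Hence at most $n$ of its groups meet more than one piece. For at least $n+1$ indices $k$, each of the two $k$-th groups therefore lies in a single piece. Since the pieces are subcubes, the hulls lie in those same pieces. The first hull is thus preferred to the second, and it beats the second by Lemma 2(a). ∎

**Lemma 6.** *In polynomial time one can compute a relation $R$ on the items, contained in $\succeq$, that includes an orientation of all but $3wLM$ unordered pairs of items.*

*Proof.* Put in $R$ all pairs within a chain, in the order of the chain. At most $wLM$ other pairs involve an item that was set aside.

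Now take two chains, with blocks $I_1,\dots,I_p$ and $J_1,\dots,J_q$. For each cell $(i,j)$, do the following.

- If $J_j$ does not defeat $I_i$, add $I_{i'}\times J_{j'}$ to $R$ for all $i'<i$ and $j'>j$.
- Otherwise, add $J_{j'}\times I_{i'}$ to $R$ for all $j'<j$ and $i'>i$.

In the first case, Lemma 5 shows that $J_j\succ I_i$ is false. So some $\alpha\in I_i$ and $\beta\in J_j$ satisfy $\alpha\succeq\beta$, and all the added pairs are in $\succeq$ by transitivity. In the second case $I_i$ does not defeat $J_j$, and the symmetric argument applies.

Call a cell *settled* if the product of its two blocks has been added in either direction. Among any three cells with the same value of $i+j$, the middle one settles one of the other two. Each such diagonal thus has at most two unsettled cells, and there are at most $2(p+q)$ in total.

There are at most $w$ chains and at most $M/L$ blocks. Summing over pairs of chains gives at most $2wM/L$ unsettled cells. These account for at most $2wLM$ pairs of items. ∎

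### 4.4 A greedy algorithm

The last step is the greedy construction of Booth *et al.* (2009), adapted to allow ties.

**Algorithm 2** LearnLPStructure

1. Draw the examples and the items as in Section 4.1.
2. Compute the chains of Lemma 4 and the relation $R$ of Lemma 6.
3. Build a tree from the root. At a node with domain $U$:
   - (a) Call a free literal $\ell$ *choosable* if no $(\alpha,\beta)\in R$ has $\alpha\in U\setminus\ell$ and $\beta\in U\cap\ell$.
   - (b) If $U$ contains two items with distinct outcomes and has a choosable literal, label the node with that literal and process both children. Otherwise make the node a leaf.

*Proof of Theorem 1.* Every internal node of the output $\sigma$ contains an item, so there are at most $nM$ internal nodes. The algorithm runs in polynomial time and uses $m+M=O(n^6t^3/(\varepsilon^2\gamma^2))$ examples.

Since $R$ is contained in $\succeq$, every dominant literal is choosable. By Lemma 1(a), two items with $\alpha\succ\beta$ therefore never end in the same leaf. If $R$ contains an orientation of this pair, it must be $(\alpha,\beta)$. Choosability at the node separating them then gives $\alpha>_\sigma\beta$.

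Lemma 6 now yields $\widehat{\operatorname{err}}(\sigma)\le3wL/M\le9n^3t^2/M$. As $t\ge4$, Lemma 2(b) gives
$$\operatorname{err}(\sigma)\le\frac{36n^3t^2+24nt}{M}\le\frac{42n^3t^2}{M}\le\varepsilon.\qquad∎$$

### 4.5 Other noise models and other classes

The resolution $\rho$ in Theorem 1 does not depend on $\gamma$. This lets us treat the noise condition of Tsybakov (2004), under which answers may be arbitrarily close to coin tosses.

**Corollary 1.** *Fix $C\ge1$ and $a>0$. Suppose that $b(\alpha,\beta)\ge0$ whenever $\alpha\succ\beta$, and that*
$$\Pr[\alpha\succ\beta\text{ and }b(\alpha,\beta)\le x]\le Cx^a\quad\text{for all }x>0.$$
*Then LP-structures can be learnt under every $D$ in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Take $x=(\rho^2/(2C))^{1/a}$. If $A\succ B$ both have probability at least $\rho$, then $b>x$ on at least half of the probability of $A\times B$. So the answers are $(\rho,x/2)$-reliable. ∎

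**Corollary 2.** *If the target is complete and is known to belong to one of the classes CP-UI, UP&I, FP-CI or FP-UI, then the output in Theorem 1 can be chosen in that class.*

*Proof.* The pairs of $R$ with distinct outcomes are correct strict comparisons. For each of these classes, Booth *et al.* (2009, Proposition 8 and Corollary 1) find in polynomial time a structure consistent with given comparisons whenever one exists. Use their algorithm in place of step 3, with a default local preference in contexts for which it gives no rule. Lemmas 6 and 2(b) apply as before. ∎

Theorem 1 also covers attributes with larger domains. Introduce one binary attribute for each value. A node with local preference $v_1>v_2>\cdots$ becomes a sequence of tests for $v_1,v_2,\dots$, and $D$ becomes a distribution on valid encodings. The theorem then holds with $n$ equal to the total number of values, and its output tests one value at each node.

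## 5 Complexity of learning with statistical queries

Proposition 1 is nearly linear in $n$, while Theorem 1 is not. We show that some loss is necessary for statistical query learners (Kearns, 1998).

We use the oracle $\mathrm{VSTAT}(m)$ of Feldman *et al.* (2017), which models averages over $m$ examples. A query is a function $\phi(\alpha,\beta,y)\in[0,1]$. If its mean is $p$, the oracle may return any value within
$$\max\{1/m,\ \sqrt{p(1-p)/m}\}$$
of $p$. In this section the target is complete, $D$ is known, any asymmetric relation is allowed as a hypothesis, and we count only queries.

**Theorem 2.**

*(a) If the answers have margin $\gamma$, then error $\varepsilon$ can be reached with $\mathrm{poly}(n,1/\varepsilon,1/\gamma)$ queries to $\mathrm{VSTAT}(m)$, where $m=O(n^2/(\varepsilon\gamma)^8)$.*

*(b) For all $c\in(0,1)$ and $C>0$, there is an $\varepsilon>0$ such that, for infinitely many $n$ and a suitable $D$, no learner making $n^C$ queries to $\mathrm{VSTAT}(n^{2-c})$ guarantees error $\varepsilon$ with probability $2/3$. This holds even for FP-UI targets and margin $1/4$.*

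### 5.1 The upper bound

Define the *rank* of an outcome by
$$r(\alpha)=D\{\beta:\alpha\succ\beta\}+D(\alpha)/2.$$
A *part* is a measure $\nu$ with $0\le\nu\le D$ pointwise, and $|\nu|$ is its total mass. We will write $D$ as a sum of $O(n/(\varepsilon\gamma)^2)$ parts, on most of which the rank is nearly constant.

Let $\rho\in(0,1)$ and $0<\tau<\gamma$ be parameters to be chosen below, and put $m=4/(\rho\tau)^2$. For parts $\nu,\nu'$ of mass at least $\rho$, consider the query
$$\mathbf 1[y=1]\,\frac{\nu(\alpha)\nu'(\beta)}{D(\alpha)D(\beta)}.$$
Its mean is $|\nu||\nu'|(1+\bar b)/2$, where $\bar b$ is the average of $b$ under the normalised product of the two parts. The oracle errs by at most $\sqrt{|\nu||\nu'|/m}$, so it determines $\bar b$ to within $\tau$. We ask one such query for each unordered pair of parts to be compared, and the sign of the estimate designates a *winner*. If the support of one part is preferred to that of the other, then that part wins.

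**Lemma 7.** *With $O(n^3)$ queries, any part $\nu$ can be written as a sum of at most $n+1$ terms $\mu_i^++\mu_i^-$, where $\mu_i^+$ and $\mu_i^-$ are parts of equal mass. For each $i$ there is a $\theta_i\in[0,1]$ such that*
$$\mu_i^+\{r<\theta_i\}\le\rho,\qquad\mu_i^-\{r>\theta_i\}\le\rho.$$

*Proof.* Assume $\nu\neq0$, and let $U$ be the smallest subcube containing its support. If $U$ is a single outcome, split $\nu$ into two equal halves and stop.

Otherwise, compute candidates as in Definition 3, using restrictions of $\nu$. Here "heavy" means having $\nu$-mass at least $\rho$, and "beats" refers to the winner just defined. A dominant literal $\ell^*$ is again a candidate. Let $\ell_0$ and $\ell_1$ be candidates of least and greatest mass. As in Lemma 3,
$$\nu(\ell_0\setminus\ell^*)<\rho,\qquad\nu(\ell^*\setminus\ell_1)<\rho.$$

Put $A=\ell_0\cap\ell_1$, $W=\ell_0\setminus\ell_1$ and $B=U\setminus(\ell_0\cup\ell_1)$. Choose $\lambda,\lambda'\in[0,1]$ with $\lambda\nu(A)=\lambda'\nu(B)=\min\{\nu(A),\nu(B)\}$, and set
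$$\mu^+=\lambda\,\nu|_A+\tfrac12\nu|_W,\qquad\mu^-=\lambda'\,\nu|_B+\tfrac12\nu|_W.$$
These parts have equal mass. The first is supported in $\ell_0$ and the second outside $\ell_1$. Any $\theta$ separating the ranks of $U\cap\ell^*$ from those of $U\setminus\ell^*$ therefore has the required property.

The remainder $\nu-\mu^+-\mu^-$ is a part that vanishes on $\ell_0$ or outside $\ell_1$. Its support lies in a smaller subcube, and we repeat. There are at most $n+1$ steps, each using $O(n^2)$ queries. ∎

*Proof of Theorem 2(a).* We use the random-walk layout of martingale boosting (Long & Servedio, 2005). Start with all of $D$ at position $0$. In each of $T$ rounds, apply Lemma 7 to the measure at every position $z$. Move the parts $\mu_i^+$ to $z+1$ and the parts $\mu_i^-$ to $z-1$, adding up the parts that arrive at the same position.

Let $\nu_{j,z}$ be the measure at position $z$ after $j$ rounds, and put
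$$\Phi_j=\sum_z z\int r\,d\nu_{j,z}.$$
The masses $|\nu_{j,z}|$ are those of a simple random walk. Hence $\Phi_0=0$ and $\Phi_T\le\sqrt T$.

Each round writes $D$ as a sum of at most $P=2(n+1)T$ parts. Call $\theta_i$ the *centre* of $\mu_i^+$ and $\mu_i^-$. By Lemma 7,
$$\int|r-\theta_i|\,d(\mu_i^++\mu_i^-)\le\int r\,d\mu_i^+-\int r\,d\mu_i^-+4\rho.$$
Summed over all pairs of round $j$, the right side is at most $\Phi_j-\Phi_{j-1}+2P\rho$.

Now choose a round uniformly, and assign an outcome $\alpha$ to a part $\mu$ of that round with probability $\mu(\alpha)/D(\alpha)$. For $\alpha$ drawn from $D$, let $\Delta$ be the expected distance between $r(\alpha)$ and the centre of its part. Telescoping gives
$$\Delta\le T^{-1/2}+2P\rho.$$

To compare $\alpha$ and $\beta$, choose one round and assign them to parts independently. If the parts are different and both have mass at least $\rho$, follow the winner. Otherwise abstain. We bound the probability that $\alpha\ne\beta$ and this rule fails to order them correctly.

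A part of mass less than $\rho$ occurs with probability at most $2P\rho$. Otherwise, condition on the two parts, named so that the first has the weakly larger centre. Let $q$ be the probability that the outcome from the second part is preferred, and $q'$ the probability that the outcome from the first is preferred.

- If the first part wins, the failure probability is $q$.
- If the second wins, then $\gamma q'-q\le\bar b\le\tau$, so the failure probability is $q'\le(q+\tau)/\gamma$.
- If the parts coincide, the failure probability is $2q$.

In all cases it is at most $(2q+\tau)/\gamma$.

In the event counted by $q$, the distance $|r(\alpha)-r(\beta)|$ is at most the sum of the distances of the two ranks from their centres. It is therefore at most twice one of them. For fixed $\alpha$, the definition of $r$ gives
$$D\{\beta\ne\alpha:|r(\beta)-r(\alpha)|\le x\}\le4x.$$
So the average of $q$ is at most $16\Delta$, and the total failure probability is at most $2P\rho+(32\Delta+\tau)/\gamma$.

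Choose $\tau=\varepsilon\gamma/200$, $T=\lceil\tau^{-2}\rceil$ and $\rho=\tau/P$. Then $\Delta\le3\tau$, and the failure probability is less than $\varepsilon/2$. Let $\alpha>_h\beta$ when the rule prefers $\alpha$ with probability greater than $1/2$. This relation is asymmetric and has error at most $\varepsilon$.

We have used $O(T^2n^3+TP^2)$ queries, with $m=4P^2/\tau^4=O(n^2/(\varepsilon\gamma)^8)$. ∎

### 5.2 The lower bound

Feldman (2011) hides a conjunction by deleting its low-degree Fourier coefficients, and Chen *et al.* (2020) transferred this to Massart noise. In a lexicographic order, however, comparisons between similar outcomes reveal the attributes of the conjunction. We therefore use many groups of outcomes, so that comparisons within any one group are too rare to help.

*Proof of Theorem 2(b).* Fix an integer $k\ge12$ with $ck/16>2(C+2)$, and put $\varepsilon=2^{-k}/10$. Let $K$ tend to infinity, and set
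$$N=\lceil K^{c/4}\rceil,\qquad n=K(kN+1),\qquad m=n^{2-c}=O(K^{2-c/2}).$$

*The targets.* There are $K$ groups of attributes. Group $j$ has a marker $Z_j$ and $k$ rows of $N$ further attributes. To draw from $D$, choose a group $j$ uniformly, set $Z_j=1$, give its rows uniform random values, and set all other attributes to $0$.

A random secret $s$ selects one attribute in each row, uniformly and independently. The value $1$ is always preferred. The order of importance lists the selected attributes of groups $1,\dots,K$, row by row, then $Z_K,\dots,Z_1$, and then the rest in a fixed order.

Let $H(\alpha)=1$ if the $k$ selected attributes of the group of $\alpha$ all vanish, and let $H(\alpha)=0$ otherwise. If $\alpha$ is in an earlier group than $\beta$, then $\alpha\succ\beta$ exactly when $H(\alpha)=0$.

*The answers.* Put $\chi_I(\alpha)=(-1)^{\sum_{i\in I}\alpha_i}$. Within a group we have $H=2^{-k}\sum_I\chi_I$, where $I$ ranges over the subsets of its selected attributes. Let $g$ be the same sum restricted to $|I|>k/4$. Then $g$ has mean zero in each group, and Hoeffding's bound on the binomial tail gives
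$$|H-g|\le e^{-k/8}\le1/4.$$

If $\alpha$ is in an earlier group than $\beta$, put $b_s(\alpha,\beta)=1/2-g(\alpha)$. If they are in the same group and $\alpha\succ\beta$, put $b_s(\alpha,\beta)=1/4$. Extend $b_s$ antisymmetrically. These answers have margin $1/4$, and $|b_s|\le3/4$.

Define reference answers $b_0$, independent of $s$, as follows. Across groups, $b_0=\pm1/2$ in favour of the earlier group. Within a group, $b_0=\mathbb E_sb_s$. Write $b_s-b_0=u_s+v_s$, where $u_s$ is supported across groups and $v_s$ within groups. Inner products and norms below are those of $L^2(D\times D)$. Fix any $\psi$ with $\|\psi\|\le1$.

*Across groups.* For a nonempty set $I$ of row attributes of group $j$, let $e_I(\alpha,\beta)=\chi_I(\alpha)$ when $\alpha$ is in group $j$ and $\beta$ is in a later group. Extend $e_I$ antisymmetrically, and by zero elsewhere. These functions are orthogonal, and $\|e_I\|^2\le2/K$.

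We have $u_s=-2^{-k}\sum_Ie_I$, where the sum is over at most $K2^k$ sets. Any given set occurs in it with probability at most $N^{-k/4}$. The Cauchy–Schwarz and Bessel inequalities give
$$\mathbb E_s\langle\psi,u_s\rangle^2\le KN^{-k/4}\sum_{\text{all }I}\langle\psi,e_I\rangle^2\le2N^{-k/4}.\tag{1}$$

*Within groups.* Let $\psi_j$ be the restriction of $\psi$ to pairs inside group $j$, a set of probability $1/K^2$. The order inside a group depends only on the attributes selected in that group. So $\langle\psi,v_s\rangle$ is a sum of $K$ independent centred variables, of which the $j$-th lies in an interval of length $\|\psi_j\|/(2K)$. Since $\sum_j\|\psi_j\|^2\le1$, Hoeffding's inequality gives
$$\Pr_s[|\langle\psi,v_s\rangle|>\lambda]\le2e^{-8K^2\lambda^2}.$$
Taking $\lambda=1/(4\sqrt m)$ and applying Markov's inequality to (1), we obtain
$$\Pr_s\left[|\langle\psi,b_s-b_0\rangle|>\frac1{2\sqrt m}\right]\le\eta:=32mN^{-k/4}+2e^{-K^2/(2m)}.\tag{2}$$

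*The queries.* Fix the learner's random choices, and answer every query by its mean under $b_0$. The queries and the output $h$ are then independent of $s$.

Write a query as $\phi=\phi_0(\alpha,\beta)+y\psi(\alpha,\beta)$. Its true mean $p$ differs from our answer by $\langle\psi,b_s-b_0\rangle$. Moreover,
$$p(1-p)\ge\operatorname{Var}\phi\ge\mathbb E[(1-b_s^2)\psi^2]\ge\|\psi\|^2/4.$$
By (2), applied to the normalised $\psi$, all our answers are legal except with probability $n^C\eta$.

*The output.* On pairs from different groups, let $f_s=1$ if $\alpha\succ\beta$ and $f_s=-1$ otherwise. Then
$$\langle f_s,u_s\rangle=(1-1/K)\,\mathbb E[(2H-1)g]=2(1-1/K)\,\mathbb E[Hg]\ge\tfrac34\,2^{-k}.$$
Let $\psi=1$ where $\alpha>_h\beta$, and $\psi=-1$ elsewhere. If $\operatorname{err}(h)\le\varepsilon$, then $\psi$ differs from $f_s$ on a set of pairs of probability at most $2\varepsilon$. As $|u_s|\le5/4$, this implies
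$$\langle\psi,u_s\rangle\ge\tfrac34\,2^{-k}-5\varepsilon=\tfrac14\,2^{-k}.$$
By (1), this has probability at most $32\cdot4^kN^{-k/4}$.

Against an oracle that gives the reference answer whenever it is legal, the learner therefore succeeds with probability at most $n^C\eta+32\cdot4^kN^{-k/4}$, on average over $s$. For large $K$ we have $n^Cm\le K^{2(C+2)}$, $N^{k/4}\ge K^{ck/16}$ and $K^2/m=\Omega(K^{c/2})$. So this probability tends to zero. ∎

## 6 Conclusion and future work

When the alternatives compared are drawn independently from one distribution, neither the exponential VC dimension of LP-structures nor the hardness of minimising mistakes prevents efficient learning. The whole class can be learnt in polynomial time, whatever the distribution, from answers that need only be right on average between large subcubes. For complete targets, margin $\gamma$ and a small constant failure probability, our bounds are as follows.

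| Learner | Upper bound | Lower bound |
|---|---|---|
| Unrestricted (examples) | $O(n\log n/(\varepsilon\gamma)^2)$ | $\Omega(n/(\varepsilon\gamma)^2)$ |
| Polynomial time (examples) | $O(n^9/(\varepsilon\gamma)^2)$ | $\Omega(n/(\varepsilon\gamma)^2)$ |
| Polynomially many statistical queries, $D$ known (oracle parameter) | $O(n^2/(\varepsilon\gamma)^8)$ | $n^{2-c}$ for every $c>0$, at small constant $\varepsilon$ |

The exponent 9 is unlikely to be optimal. Theorem 2(a) does not give exponent 2 for learning from examples, because its queries are adaptive and it assumes that $D$ is known. Its output is also not an LP-structure. We leave open whether a polynomial-time learner can succeed with $\tilde O(n^2/(\varepsilon\gamma)^2)$ examples. It would also be interesting to treat pairs drawn from a hidden mixture of product distributions, as happens when both alternatives come from the same unrecorded catalogue.
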